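\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Amin}{A_{\min}}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\width}{width}

\begin{document}

\title{{\bf A sharp matrix Chernoff bound for multipartite soft covering
along expander walks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a fully smooth multipartite classical quantum soft covering lemma in
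concentration when $k$ parties take their samples from independent stationary
walks of lengths $A_1,\ldots,A_k$ on expanders with spectral parameter
$\lambda<1$. Put $\kappa=(1-\lambda)/(1+\lambda)$. Suppose that the states are
normalised and that the numbers $\kappa A_s$ satisfy the usual
$\epsilon$-smooth R\'{e}nyi $2$-divergence covering conditions. Then, for
$0<\gamma<1$ and $\delta\geq C(k,\gamma)\epsilon$, the covering error in trace
norm exceeds $\delta$ with probability at most
$\exp(-(1-\gamma)\kappa\delta^2\min_s A_s/2)$. The coefficient $\kappa/2$ is the
best possible in terms of $\lambda$, and the threshold has the optimal order in
$\epsilon$.

This answers a question of Sen \cite{Sen25} and, at the price of a larger
constant in the threshold, strengthens both of his covering lemmas in
concentration. For independent samples and equal sample sizes, the exponent is
multiplied by $(1-\gamma)k$. For a single walk, the squared logarithmic loss in
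the size of the graph and the length of the walk disappears. Our main tool is a
dense model theorem for expander walks that keeps track of the large deviation
cost of the model.
\end{abstract}

\section{Introduction}
Hoeffding \cite{Hoeffding} showed that the mean of $A$ independent samples from
$[-1,1]$ exceeds its expectation by $\delta$ with probability at most
$\exp(-A\delta^2/2)$. He also considered a bounded function of two arguments,
averaged over all pairs formed from two independent lists of samples. The same
bound holds there, with $A$ the length of the shorter list. Gillman
\cite{Gillman} showed that exponential concentration survives when the samples
come from a walk on an expander graph. The sharp form of his result
\cite{LP,FJS} replaces $A$ by $\kappa A$, where
\[
\kappa:=\frac{1-\lambda}{1+\lambda}
\]
and $\lambda$ bounds the nontrivial eigenvalues in absolute value. This paper
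shows that these two features of scalar averages, the shortest list and the
factor $\kappa$, carry over together to classical quantum soft covering.

In that problem there are $k$ alphabets $X_s$ with probability distributions
$q_s$, and a density matrix $\rho_x$ on a Hilbert space $M$ for each
$x\in X_1\times\cdots\times X_k$. Party $s$ draws samples
$x_s(1),\ldots,x_s(A_s)$, each with distribution $q_s$. One wants the state
\[
\sigma^M:=\frac{1}{A_1\cdots A_k}\sum_{a_1,\ldots,a_k}
\rho_{x_1(a_1),\ldots,x_k(a_k)}
\]
to be close in trace norm to $\rho^M:=\sum_x q_1(x_1)\cdots q_k(x_k)\rho_x$. The
sample sizes should be governed by smooth divergences, with one condition for
each set of parties, and not by the dimension of $M$.

The quantum problem goes back to Ahlswede and Winter \cite{AW}. For independent
samples the expected error is now well understood. See \cite{CG,CGLQ} for its
exponents with one party, \cite{CGB} for several parties, and
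\cite{Sen24a,Sen24b} for fully smooth multipartite bounds. On the side of
concentration, failure probabilities doubly exponentially small in the
blocklength are known for classical memoryless channels with one or two senders
\cite{Cuff,FBS}. For expander walks, Garg, Lee, Song and Srivastava \cite{GLSS}
control the operator norm; see \cite{CW} for later work on that norm. Rao
\cite{Rao} treats general finite dimensional norms. Applied to the trace norm,
these expander bounds depend on the dimension of $M$.

The closest earlier work, and to our knowledge the best for one shot smooth
covering in concentration, is that of Sen \cite{Sen25}. For independent samples
satisfying the $\epsilon$-smooth covering conditions, his Theorem~1 gives
\begin{equation}
\label{eq:sen1}
\Pr\big[\|\sigma^M-\rho^M\|_1>2(3^k-1)\epsilon+\delta\big]
\leq\exp\left(-\frac{\delta^2}{2\sum_s A_s^{-1}}\right).
\end{equation}
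For one party walking on a constant degree expander with vertex set $X$ and
$\lambda<1/4$, his Theorem~6 gives the tail bound
\begin{equation}
\label{eq:sen6}
2\exp\left(-\frac{A\delta^2(\log\lambda^{-1})^2}
{10(\log|X|+\log A-\log\log|X|)^2}\right),
\end{equation}
under a smooth max divergence condition on $A$ that carries an extra factor
$\log|X|$. He left the case of several walks open, in expectation as well as in
concentration.

Our main result, Theorem~\ref{thm:main}, settles that case. Let the parties run
independent stationary walks with any parameter $\lambda<1$, and let the numbers
$\kappa A_s$ satisfy the covering conditions (\ref{eq:cond}) below. Write
$\Amin:=\min_sA_s$. Then, for every $0<\gamma<1$,
\begin{equation}
\label{eq:intro}
\Pr\big[\|\sigma^M-\rho^M\|_1>\delta\big]
\leq\exp\left(-(1-\gamma)\,\frac{\kappa\Amin\delta^2}{2}\right)
\qquad\mbox{for all }\delta\geq C(k,\gamma)\,\epsilon.
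\end{equation}
Neither the alphabet sizes nor the dimension of $M$ appear explicitly. For $k=1$
this removes the logarithms from (\ref{eq:sen6}) and the factor $\log|X|$ from
the sample size. For $k\geq2$ the bound is new even for independent samples,
where $\kappa=1$: with equal sample sizes, its exponent is $(1-\gamma)k$ times
that of (\ref{eq:sen1}). Proposition~\ref{prop:sharp} shows that, for each $k$
and $\lambda$, the coefficient $\kappa/2$ and the order $\epsilon$ of the
threshold are optimal. Our constant $C(k,\gamma)$ is polynomial in $1/\gamma$
for fixed $k$, but it is much larger than $2(3^k-1)$. So for independent samples
(\ref{eq:sen1}) remains useful when $\delta$ is a small multiple of $\epsilon$.

A bounded differences argument adds up the worst case influences of the parties,
which is why the sum appears in (\ref{eq:sen1}). We argue differently. One party
at a time, we discard part of the empirical distribution and replace the rest by
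a \emph{model}, a measure of bounded density that the relevant tests cannot
distinguish from it. Each model has a large deviation cost, and the total cost
has an exponential tail. After all the replacements, a single Pinsker type
inequality for the product of the models gives (\ref{eq:intro}).

Several ingredients are borrowed. Dense models originate with Green and Tao
\cite{GT}, and their construction by duality is due to Gowers \cite{Gowers} and
to Reingold, Trevisan, Tulsiani and Vadhan \cite{RTTV}. We control the dual
tests by the PAC-Bayesian method with Gaussian perturbations \cite{LST,CaGi};
PAC-Bayesian bounds for Markov chains appear, for example, in \cite{KA}. We also
use Maurey's sampling argument \cite{Pisier} and a smoothing construction of
Datta and Renner \cite{DR}. The reduction of a tail bound to an entropy
minimisation is in the spirit of \cite{CD,KS}. The new steps are a dimension
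free dense model theorem that retains all but a $\gamma$ fraction of the cost
(Theorem~\ref{thm:dense}), and a way of iterating it that preserves the smooth
conditions for the remaining parties (Lemma~\ref{lem:step}).

\section{Preliminaries}
\label{sec:prelims}
All alphabets are finite and all Hilbert spaces are finite dimensional. We write
$\log$ for the binary logarithm, $\KL$ for classical relative entropy in nats,
$\|\cdot\|_p$ for Schatten norms, and $(\cdot)_+$ for the positive part of a
number or a Hermitian matrix. For a signed measure $\nu$ we put
$\|\nu\|_1:=\sum_x|\nu(x)|$ and $\nu F:=\sum_x\nu(x)F(x)$. If $F$ has further
arguments, they are left free. For $S\subseteq[k]$ we put
$X_S:=\prod_{s\in S}X_s$ and $\nu_S:=\bigotimes_{s\in S}\nu_s$.

\begin{definition}[{\bf Stationary $\lambda$-walk}]
Let $0\leq\lambda<1$ and let $q$ be a probability distribution of full support
on $X$. A \emph{stationary $\lambda$-walk} on $(X,q)$ is a Markov chain started
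from $q$ whose transition matrix $P$ satisfies $qP=q$ and
$\|Pf\|_{L_2(q)}\leq\lambda\|f\|_{L_2(q)}$ whenever $qf=0$.
\end{definition}
This includes walks on regular expander graphs and, for $\lambda=0$, independent
sampling. Reversibility is not assumed.

\begin{definition}[{\bf Smooth R\'{e}nyi $2$-divergence}]
For a subnormalised state $\alpha$ and a positive definite state $\beta$, let
$D_2(\alpha\|\beta):=2\log\|\beta^{-1/4}\alpha\beta^{-1/4}\|_2$. Let
$D_2^\epsilon(\alpha\|\beta)$ be the minimum of $D_2(\alpha'\|\beta)$ over
subnormalised states $\alpha'$ with
$\|\alpha'-\alpha\|_1\leq\epsilon\Tr\alpha$.
\end{definition}

\begin{definition}[{\bf Covering setting}]
\label{def:setting}
For $s\in[k]$, let $\mu_s$ be the empirical distribution of a stationary
$\lambda$-walk $x_s(1),\ldots,x_s(A_s)$ on $(X_s,q_s)$, the $k$ walks being
independent. Put
\[
n_s:=\kappa A_s,\qquad n_S:=\prod_{s\in S}n_s,\qquad n_*:=\min_sn_s.
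\]
Let $\rho:x\mapsto\rho_x$ map $X_{[k]}$ to normalised states on $M$, so that
$\sigma^M=\mu_{[k]}\rho$ and $\rho^M=q_{[k]}\rho$. The control state is
$\rho^{X_{[k]}M}:=\sum_xq_{[k]}(x)\ketbra{x}\otimes\rho_x$. We assume that, for
some $0<\epsilon<1$ and some positive definite state $\omega$ on $M$,
\begin{equation}
\label{eq:cond}
\sum_{s\in S}\log(\kappa A_s)\geq
D_2^\epsilon(\rho^{X_SM}\|q_S\otimes\omega)+\log\epsilon^{-2}
\qquad\mbox{for all nonempty }S\subseteq[k].
\end{equation}
\end{definition}
Taking $\lambda=0$ and $\omega=\rho^M$, with $M$ restricted to the support of
$\rho^M$, gives the conditions used in (\ref{eq:sen1}).

For Hermitian $H$ put $\|H\|_\omega:=\|\omega^{-1/4}H\omega^{-1/4}\|_2$. This is
a Euclidean norm, and H\"{o}lder's inequality gives the following.
\begin{fact}
\label{fact:cs}
$\|H\|_1\leq\|H\|_\omega$ for every Hermitian $H$.
\end{fact}

Next is the Gibbs variational inequality.
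\begin{fact}
\label{fact:gibbs}
If $p,p_0$ are probability measures and $f$ is $p$-integrable, then
$\E_pf\leq\KL(p\|p_0)+\ln\E_{p_0}e^f$.
\end{fact}

Finally, we need Hoeffding's lemma for Markov chains \cite[Theorem 1]{FJS}.
\begin{fact}
\label{fact:hoeffding}
For a stationary $\lambda$-walk $z_1,\ldots,z_A$ on $(X,q)$, a function
$f:X\to[-1,1]$ and $\theta\in\R$,
\[
\E\exp\Big(\theta\sum_{a=1}^A(f(z_a)-qf)\Big)
\leq\exp\Big(\frac{A\theta^2}{2\kappa}\Big).
\]
\end{fact}

\section{Fully smooth multipartite expander soft covering in expectation}
We first turn (\ref{eq:cond}) into a statement about seminorms, which can be
applied to differences of states.

\begin{definition}[{\bf Covering seminorms}]
For a Hermitian valued function $G$ on $X_S$, put
\[
|G|_S:=\min_\tau\Big\{q_S\|G-\tau\|_1+
\big(q_S\|\tau\|_\omega^2/n_S\big)^{1/2}\Big\},
\]
where $\tau$ ranges over Hermitian valued functions on $X_S$. For $G$ defined on
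$X_T$ with $T\supseteq S$, put $|G|_S:=|q_{T\setminus S}G|_S$.
\end{definition}
By Fact~\ref{fact:cs}, a function $G$ on $X_S$ satisfies
$|G|_S\geq\min\{1,n_S^{-1/2}\}\,q_S\|G\|_1$, and $|\cdot|_\emptyset$ is the
trace norm. We claim that
\begin{equation}
\label{eq:seminorm}
\min\{1,n_S^{-1/2}\}\leq|\rho|_S\leq2\epsilon
\qquad\mbox{for all nonempty }S\subseteq[k].
\end{equation}
For the upper bound, take an optimal smoothing in (\ref{eq:cond}) and dephase
its register $X_S$. This increases neither its distance from $\rho^{X_SM}$ nor
its $D_2$. The result has the form $\sum_xq_S(x)\ketbra{x}\otimes\tau(x)$, with
$q_S\|q_{[k]\setminus S}\rho-\tau\|_1\leq\epsilon$ and
$q_S\|\tau\|_\omega^2\leq\epsilon^2n_S$, as required. From now on
(\ref{eq:cond}) is used only through (\ref{eq:seminorm}).

\begin{lemma}
\label{lem:fluct}
Let $S,U\subseteq[k]$ be disjoint and let $G$ be Hermitian valued on
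$X_{S\cup U}$. For $j\in U$ let $\Delta_j$ be independent random signed measures
on $X_j$. Suppose that $\E|\Delta_j(x)|\leq Bq_j(x)$ for all $x$, and
$\E(\Delta_jf)^2\leq B^2q_j(f^2)/n_j$ for all real $f$. Then
$\E|\Delta_UG|_S\leq B^{|U|}|G|_{S\cup U}$.
\end{lemma}
\begin{proof}
By independence and induction we may assume $U=\{j\}$. Let $\tau$ attain
$|G|_{S\cup U}$, and use $\Delta_j\tau$ in the definition of $|\Delta_jG|_S$.
The first hypothesis gives
$\E\,q_S\|\Delta_j(G-\tau)\|_1\leq Bq_{S\cup U}\|G-\tau\|_1$. The second,
applied in an orthonormal basis for $\|\cdot\|_\omega$, gives
$\E\,q_S\|\Delta_j\tau\|_\omega^2\leq B^2q_{S\cup U}\|\tau\|_\omega^2/n_j$.
Concavity of the square root finishes the proof.
\end{proof}

Together with the mean zero decomposition, used for covering in
\cite{CGB,Sen24a}, this gives the bound in expectation. Its constant is the same
as in (\ref{eq:sen1}).
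\begin{theorem}[{\bf Multipartite expander soft covering in expectation}]
In the setting of Definition~\ref{def:setting},
$\E\|\sigma^M-\rho^M\|_1\leq2(3^k-1)\epsilon$.
\end{theorem}
\begin{proof}
Put $\Delta_j:=\mu_j-q_j$. The covariance of $f(x_j(a))$ and $f(x_j(a'))$ is at
most $\lambda^{|a-a'|}q_j(f^2)$, and
$\sum_{i\in\mathbb{Z}}\lambda^{|i|}=1/\kappa$. So Lemma~\ref{lem:fluct} applies
with $B=2$ and $S=\emptyset$. Since
$\sigma^M-\rho^M=\sum_{U\neq\emptyset}\Delta_Uq_{[k]\setminus U}\rho$, the
expected error is at most $\sum_{U\neq\emptyset}2^{|U|}\cdot2\epsilon$.
\end{proof}

For concentration we must also know how the seminorms react to a change in the
distribution of the other parties.
\begin{lemma}
\label{lem:tilt}
Let $S,U$ be disjoint, and let $F$ map $X_{S\cup U}$ to subnormalised states.
Let $\nu$ be a measure on $X_U$ with $0\leq\nu\leq Bq_U$, where $B\geq1$. Then
\[
|\nu F|_S\leq3B|F|_S+4\sqrt{B\,\|\nu-q_U\|_1\,|F|_S}.
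\]
\end{lemma}
\begin{proof}
Let $\alpha$ be either $(\nu-q_U)_+F$ or $(q_U-\nu)_+F$, and let
$\beta:=Bq_UF$. At every point of $X_S$ we have $0\leq\alpha\leq\beta$ and
$\Tr\alpha\leq\|\nu-q_U\|_1$. By the triangle inequality it is enough to show
\begin{equation}
\label{eq:mono}
|\alpha|_S\leq|\beta|_S+2\sqrt{\|\nu-q_U\|_1\,|\beta|_S}.
\end{equation}
Let $\tau$ attain $|\beta|_S$. Following \cite{DR}, define pointwise
\[
\tau_1:=\omega^{1/4}(\omega^{-1/4}\tau\omega^{-1/4})_+\,\omega^{1/4},\qquad
\tau_2:=\tau_1+(\beta-\tau)_+,\qquad
V:=\tau_1^{1/2}\tau_2^{-1/2},
\]
with the inverse taken on the support. Since $\tau_1\geq\tau$, we have
$\alpha\leq\beta\leq\tau_2$. Since $0\leq\tau_1\leq\tau_2$, the matrix $V$ is a
contraction and $\alpha':=V\alpha V^\dag$ satisfies $0\leq\alpha'\leq\tau_1$.
Hence $\|\alpha'\|_\omega\leq\|\tau_1\|_\omega\leq\|\tau\|_\omega$. Using
$\tau_2^{1/2}\geq\tau_1^{1/2}$, we also get
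\[
\|(1-V)\alpha^{1/2}\|_2^2\leq\|(1-V)\tau_2^{1/2}\|_2^2
=\|\tau_2^{1/2}-\tau_1^{1/2}\|_2^2\leq\Tr(\tau_2-\tau_1)\leq\|\beta-\tau\|_1.
\]
As $\alpha-\alpha'=(1-V)\alpha+V\alpha(1-V)^\dag$, it follows that
$\|\alpha-\alpha'\|_1\leq2\sqrt{\|\beta-\tau\|_1\Tr\alpha}$. Use $\alpha'$ in
the definition of $|\alpha|_S$ and average over $q_S$ to obtain
(\ref{eq:mono}).
\end{proof}

\section{Dense models for expander walks}
Fix $0<\gamma\leq1/2$ and put $L:=4k/\gamma$. In statements about a single party
we drop its index and write $X,q,P,A,\mu$ and $n=\kappa A$.

Let $\hat P(x,y):=\lambda\mathbf{1}[x=y]+(1-\lambda)q(y)$ be the comparison
chain of Le\'{o}n and Perron \cite{LP}. We measure the cost of a probability
distribution $\nu$ on $X$ by the rescaled Donsker--Varadhan rate \cite{DV} of
this chain,
\[
J(\nu):=\frac1\kappa\min_{Q}\sum_x\nu(x)
\KL\big(Q(x,\cdot)\,\|\,\hat P(x,\cdot)\big),
\]
where $Q$ ranges over stochastic matrices with $\nu Q=\nu$. All entries of
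$\hat P$ are positive, so $J$ is bounded. For $f:X\to\R$ put
$\Gamma(f):=\inf_\nu\{\nu f+J(\nu)\}$, the infimum being over probability
distributions. The next lemma collects what we need from standard large
deviation arguments.

\begin{lemma}
\label{lem:rate}
\begin{enumerate}
\item[(a)] $\E\exp(-n\,\mu f)\leq\exp(-n\Gamma(f))$ for every $f:X\to\R$.
\item[(b)] $\sum_x(\sqrt{\nu(x)}-\sqrt{q(x)})^2\leq2J(\nu)$.
\item[(c)] For probability distributions $\nu_s$ on $X_s$,
$\|\nu_{[k]}-q_{[k]}\|_1^2\leq2\sum_sJ_s(\nu_s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Work in $L_2(q)$, with $E_q$ the projector onto the constants. As in
\cite{FJS}, $P=\hat P^{1/2}P'\hat P^{1/2}$ for the contraction
$P':=E_q+(P-E_q)/\lambda$, where $P':=E_q$ if $\lambda=0$. Let $\Lambda$ be
multiplication by $e^{-\kappa f}$. Since $\hat P^{1/2}$ fixes the constants,
\[
\E e^{-n\mu f}=\langle1,\Lambda(P\Lambda)^{A-1}1\rangle\leq\eta^A,
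\qquad\eta:=\|\hat P^{1/2}\Lambda\hat P^{1/2}\|_{L_2(q)\to L_2(q)}.
\]
The number $\eta$ is the Perron eigenvalue of $\hat P\Lambda$. Let $v>0$ be its
eigenvector. Then $Q(x,y):=\hat P(x,y)e^{-\kappa f(y)}v(y)/(\eta v(x))$ is
stochastic. For its stationary distribution $\nu$ the terms in $\ln v$ cancel,
and we get $\kappa J(\nu)\leq-\kappa\,\nu f-\ln\eta$. Hence
$A\ln\eta\leq-n\Gamma(f)$.

(b) Let $g>0$. Apply Fact~\ref{fact:gibbs} with the function $\ln g$ to each row
of an optimal $Q$. This gives
\[
\kappa J(\nu)\geq\nu\ln(g/\hat Pg)\geq\nu(1-\hat Pg/g)
=(1-\lambda)\big(1-q(g)\,\nu(1/g)\big).
\]
Let $g$ decrease to $\sqrt{\nu/q}$, and put $z:=\sum_x\sqrt{\nu(x)q(x)}\leq1$.
Since $\kappa\leq1-\lambda$, we obtain $J(\nu)\geq1-z^2\geq1-z$, which is (b).

(c) Let $Q_s$ attain $J_s(\nu_s)$. The chain $\bigotimes_s\hat P_s$ started from
$q_{[k]}$ is a stationary $\lambda$-walk. On paths of $m$ vertices, the chain
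$\bigotimes_sQ_s$ started from $\nu_{[k]}$ has relative entropy
$\KL(\nu_{[k]}\|q_{[k]})+(m-1)\kappa\sum_sJ_s(\nu_s)$ with respect to it.
Combine Facts~\ref{fact:gibbs} and~\ref{fact:hoeffding}, divide by $m$, and let
$m\to\infty$. For all $f:X_{[k]}\to[-1,1]$ and $\theta>0$ this gives
\[
\theta\,(\nu_{[k]}-q_{[k]})f\leq\kappa\sum_sJ_s(\nu_s)+\frac{\theta^2}{2\kappa}.
\]
Now optimise over $\theta$ and $f$.
\end{proof}

\begin{definition}[{\bf Model}]
For a probability distribution $\nu$ on $X$, let $\nu^\flat:=\min\{\nu,Lq\}$
pointwise. A \emph{model} is a pair $(\pi,c)$ in the closed convex hull of the
pairs $(\nu^\flat,J(\nu))$. We call $c$ its \emph{cost}.
\end{definition}
The models form a compact convex set. Write $r:=\nu/q$. Since $L\geq4$, we have
$(r-L)_+\leq4(\sqrt r-1)^2$ and $(\min\{r,L\}-1)^2\leq4L(\sqrt r-1)^2$. Thus
Lemma~\ref{lem:rate}(b) gives
\begin{equation}
\label{eq:trunc}
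\|\nu-\nu^\flat\|_1\leq8J(\nu),\qquad
q\big((\nu^\flat/q-1)^2\big)\leq8LJ(\nu).
\end{equation}
By convexity, every model satisfies
\begin{equation}
\label{eq:model}
0\leq\pi\leq Lq,\qquad\|\pi\|_1\leq1,\qquad q\big((\pi/q-1)^2\big)\leq8Lc.
\end{equation}

\begin{lemma}
\label{lem:pinsker}
If $(\pi_s,c_s)$ is a model for party $s$, for each $s\in[k]$, then
\[
\sum_x\big(q_{[k]}(x)-\pi_{[k]}(x)\big)_+
\leq(1+\gamma)\sqrt{(c_1+\cdots+c_k)/2}.
\]
\end{lemma}
\begin{proof}
The left side minus the right side is continuous, and convex in each
$(\pi_s,c_s)$ separately. So we may assume
$(\pi_s,c_s)=(\nu_s^\flat,J_s(\nu_s))$. Put
$z:=\frac12\|\nu_{[k]}-q_{[k]}\|_1$ and $B_s:=\{x:\nu_s(x)>Lq_s(x)\}$. Then
$(L-1)q_s(B_s)\leq\nu_s(B_s)-q_s(B_s)\leq z$. Moreover
$\pi_{[k]}(x)=\nu_{[k]}(x)$ unless $x_s\in B_s$ for some $s$. Hence the left
side is at most $z+kz/(L-1)\leq(1+\gamma)z$. Apply Lemma~\ref{lem:rate}(c).
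\end{proof}

We next describe the classes of tests against which a walk can be modelled.
\begin{definition}[{\bf Width}]
Let $\cG$ be a set of real functions on $X$. Consider pairs $(h,v)$, where
$h:X\to[0,\infty)$ and $v$ maps $X$ to a finite dimensional Euclidean space,
with the following property. For each $g\in\cG$ there is a vector $u$ with
$\|u\|\leq1$ such that $|g(x)-\langle u,v(x)\rangle|\leq h(x)$ for all $x$. We
define $\width(\cG)$ as the infimum of $qh+(q\|v\|^2/n)^{1/2}$ over such pairs.
\end{definition}
Width is positively homogeneous. It is also subadditive under Minkowski sums. To
see this, combine two pairs by taking $h=h_1+h_2$,
$v=\theta^{-1/2}v_1\oplus(1-\theta)^{-1/2}v_2$ and
$u=\theta^{1/2}u_1\oplus(1-\theta)^{1/2}u_2$, and optimise over $0<\theta<1$.

\begin{definition}[{\bf Sketch}]
Let $R,w,\zeta>0$. An \emph{$(R,w,\zeta)$-sketch} of a set $\cF$ of real
functions on $X$ consists of a probability distribution $p_0$ on a finite set,
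and a class $\cG_y$ of finite width for each $y$ in that set, with the following
property. For every $f\in\cF$ there is a finitely supported random pair $(Y,g)$
with $g\in\cG_Y$ such that
\begin{enumerate}
\item[(i)] $\KL(\mathrm{law}(Y)\|p_0)\leq R$;
\item[(ii)] $\E\width(\cG_Y)\leq w$;
\item[(iii)] $\E\exp(\theta(g(x)-f(x)))\leq\exp(\theta^2\zeta^2/2)$ for all
$x\in X$ and $\theta\in\R$.
\end{enumerate}
\end{definition}
Condition (iii) implies that $g(x)$ has mean $f(x)$ and variance at most
$\zeta^2$.

\begin{theorem}[{\bf Dense model theorem for expander walks}]
\label{thm:dense}
Let $\cF$ be a nonempty compact convex set of real functions on $X$ with an
$(R,w,\zeta)$-sketch, and let $\Theta>0$. To each trajectory of the walk one can
assign a measure $\mu'$ with $0\leq\mu'\leq\mu$ and a model $(\pi,c)$, so that
\[
\E\exp\Big((1-\gamma)nc+\Theta\max_{f\in\cF}(\pi-\mu')f\Big)
\leq\exp\left(R+\frac{25L}{\gamma}
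\Big(\Theta w+\frac{\Theta^2\zeta^2}{n}\Big)\right).
\]
\end{theorem}
\begin{proof}
Scaling $\cF$ scales $w$ and $\zeta$ by the same factor, so we may assume
$\Theta=n$. Choose $\mu'$ and $(\pi,c)$ to minimise the exponent on the left. By
the minimax theorem, the minimum equals $n\max_{f\in\cF}\Phi(f)$, where
\[
\Phi(f):=\inf_\nu\big\{\nu^\flat f+(1-\gamma)J(\nu)\big\}-\mu(f_+).
\]
We will bound $n\Phi(f)$ by a single random variable that does not depend on
$f$.

\emph{A reference distribution.} For each $y$, choose a pair $(h_y,v_y)$ for
$\cG_y$ and a number $\beta_y>0$ such that $\beta_y^2\geq q\|v_y\|^2/n$ and
$qh_y+\beta_y\leq\width(\cG_y)+w$. Put $a_y(x):=\|v_y(x)\|^2/(n\beta_y)$, so
that $qa_y\leq\beta_y$. Under the reference distribution of $(Y,Z)$, the
variable $Y$ has law $p_0$ and, given $Y$, the vector $Z$ is a centred Gaussian
with covariance $(n\beta_Y)^{-1}I$ in the target space of $v_Y$. Write $\E_0$
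for the corresponding expectation.

Let $b:=\gamma/16$. Define $\psi(z):=z$ for $z\geq0$ and
$\psi(z):=b(e^{z/b}-1)$ for $z<0$. Then $\psi$ is convex, $0\leq\psi'\leq1$, and
$\max\{z,-b\}\leq\psi(z)\leq z_+$. Moreover $\psi(z)$ is an increasing concave
function of $e^{z/b}$. From $(Y,Z)$ we build two functions on $X$,
\[
\tilde f:=\langle Z,v_Y\rangle-h_Y-\frac{a_Y+\zeta^2}{2b},
\qquad\phi:=\psi(\tilde f).
\]
Let $\Xi:=\E_0\exp(n\Gamma(\phi)-n\mu\phi)$. This is a function of the
trajectory alone. By Lemma~\ref{lem:rate}(a) and Tonelli's theorem,
$\E\,\Xi\leq1$.

\emph{A distribution adapted to $f$.} Fix a trajectory and $f\in\cF$. Draw
$(Y,g)$ from the sketch, and let $u$ be a vector representing $g$ with respect
to $(h_Y,v_Y)$. Let $Z$ be Gaussian with mean $u$ and covariance
$(n\beta_Y)^{-1}I$. Write $\E_f$ for this expectation, and note that
$\E_f(qh_Y+\beta_Y)\leq2w$. By the chain rule and convexity, the law of $(Y,Z)$
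has relative entropy at most $R+\E_f(n\beta_Y/2)\leq R+nw$ with respect to the
reference distribution. Both $\phi$ and $\Gamma(\phi)$ grow at most linearly in
$Z$, so Fact~\ref{fact:gibbs} gives
\begin{equation}
\label{eq:pac}
n\,\E_f[\Gamma(\phi)-\mu\phi]\leq\ln\Xi+R+nw.
\end{equation}
Put $\xi:=g-f+\langle Z-u,v_Y\rangle$ and $\eta:=2h_Y+(a_Y+\zeta^2)/(2b)$. Then
\begin{equation}
\label{eq:sandwich}
f+\xi-\eta\leq\tilde f\leq f+\xi-\frac{a_Y+\zeta^2}{2b}.
\end{equation}
Given $(Y,g)$, the variable $\langle Z-u,v_Y(x)\rangle$ is a centred Gaussian of
variance $a_Y(x)$. Therefore
\begin{equation}
\label{eq:moments}
\E_f\xi(x)=0,\qquad\E_f\,q(\xi^2)\leq2w+\zeta^2,\qquad
\E_f\,q\eta\leq\frac8\gamma(2w+\zeta^2).
\end{equation}

\emph{An upper bound on $\mu\phi$.} Use the upper bound in (\ref{eq:sandwich}),
integrate the Gaussian first, and then apply (iii). This gives
$\E_fe^{\tilde f(x)/b}\leq e^{f(x)/b}$. By Jensen's inequality,
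$\E_f\phi(x)\leq\psi(f(x))\leq f(x)_+$ for every $x$. Hence
\begin{equation}
\label{eq:upper}
\E_f\,\mu\phi\leq\mu(f_+).
\end{equation}

\emph{A lower bound on $\Gamma(\phi)$.} Convexity of $\psi$ and the lower bound
in (\ref{eq:sandwich}) give $\phi\geq f+\psi'(f)\xi-\eta$. Also $\phi\geq-b$.
For any probability distribution $\nu$, (\ref{eq:trunc}) and Cauchy--Schwarz now
yield
\begin{align*}
\nu\phi&\geq\nu^\flat\phi-8bJ(\nu)\\
&\geq\nu^\flat f+q(\psi'(f)\xi)-\sqrt{8LJ(\nu)\,q(\xi^2)}-L\,q\eta
-\frac\gamma2J(\nu)\\
&\geq\nu^\flat f+q(\psi'(f)\xi)-\frac{4L}\gamma q(\xi^2)-L\,q\eta-\gamma J(\nu).
\end{align*}
Add $J(\nu)$, take the infimum over $\nu$, and then take $\E_f$. By
(\ref{eq:moments}),
\[
\E_f\Gamma(\phi)\geq\inf_\nu\big\{\nu^\flat f+(1-\gamma)J(\nu)\big\}
-\frac{12L}\gamma(2w+\zeta^2).
\]
Together with (\ref{eq:pac}) and (\ref{eq:upper}), this shows that
$n\Phi(f)\leq\ln\Xi+R+25Ln(w+\zeta^2)/\gamma$ for every $f$ and every
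trajectory. Maximise over $f$, exponentiate, and use $\E\,\Xi\leq1$.
\end{proof}

\section{Sharp multipartite expander matrix Chernoff bound}
We are ready to state the main result.
\begin{theorem}[{\bf Multipartite expander soft covering in concentration}]
\label{thm:main}
For each $k$ there is a number $d_k\geq1$, depending only on $k$, with the
following property. In the setting of Definition~\ref{def:setting}, for all
$0<\gamma<1$ and all $\delta\geq(2/\gamma)^{d_k}\epsilon$,
\[
\Pr\big[\|\sigma^M-\rho^M\|_1>\delta\big]\leq
\exp\left(-(1-\gamma)\cdot\frac{1-\lambda}{1+\lambda}\cdot
\frac{\Amin\delta^2}{2}\right).
\]
\end{theorem}

We first show how to replace one party by a model. As before let
$0<\gamma\leq1/2$ and $L=4k/\gamma$. Fix $0<\delta<2$ and put
$t:=n_*\delta^2/2$. The symbol $\lesssim$ hides a factor that depends only on
$k$ and $\gamma$ and is polynomially bounded in $1/\gamma$ for fixed $k$.

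When we treat party $s$, the models of the later parties are not yet known. So
we guard against all candidates at once. Let $\cD_j$ be the set of probability
distributions $\nu$ on $X_j$ with
\[
\nu\leq2Lq_j,\qquad q_j\big((\nu/q_j-1)^2\big)\leq16Lt/n_j.
\]
It is compact and contains $q_j$. Each $\nu\in\cD_j$ satisfies
\begin{equation}
\label{eq:D}
\KL(\nu\|q_j)\leq16Lt/n_j,\qquad\|\nu-q_j\|_1\leq\sqrt{8L}\,\delta.
\end{equation}
For a Hermitian valued function $G$ on $X_T$, define the seminorm
\[
N_T(G):=\max_{\nu_j\in\cD_j,\ j\in T}\|\nu_TG\|_1
+\sum_{\emptyset\neq S\subseteq T}|G|_S.
\]
The first term will control the error caused by a replacement. The second will
preserve the covering conditions.

\begin{lemma}
\label{lem:step}
There is a constant $C_0$ with $1\leq C_0\lesssim1$ for which the following
holds. Let $s\in[k]$, $T:=\{s+1,\ldots,k\}$, and let $K$ be a positive integer
with $K^4\leq n_*$. Let $F$ be a fixed map from $X_{\{s\}\cup T}$ to
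subnormalised states such that
\[
|F|_S\leq K^{-4k-4}\delta\qquad\mbox{for all nonempty }S\subseteq\{s\}\cup T.
\]
To each trajectory of walk $s$ one can assign a measure $0\leq\mu'\leq\mu_s$ and
a model $(\pi,c)$ so that
\[
W:=(1-\gamma)n_sc+\frac{Kt}{\delta}N_T\big((\pi-\mu')F\big)
\]
satisfies $\E e^W\leq e^{C_0t/K}$. Moreover, whenever $W\leq t$,
\begin{enumerate}
\item[(a)] $\bar\pi:=\pi+(1-\|\pi\|_1)q_s$ belongs to $\cD_s$;
\item[(b)] $\|\nu_T(\pi-\mu')F\|_1\leq\delta/K$ for all choices of
$\nu_j\in\cD_j$, $j\in T$;
\item[(c)] $|\mu'F|_S\leq C_0\delta/K$ for all nonempty $S\subseteq T$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The tests.} Let $S\subseteq T$, possibly empty, and let $G$ be Hermitian
valued on $X_{\{s\}\cup S}$. Let $\cL_S(G)$ be the set of functions
$x\mapsto\varphi(G(x,\cdot))$ on $X_s$, where $\varphi$ is a real linear
functional of norm at most one with respect to $|\cdot|_S$. Such a $\varphi$
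also has norm at most one with respect to $q_S\|\cdot\|_1$, and with respect to
the Euclidean norm $(q_S\|\cdot\|_\omega^2/n_S)^{1/2}$. Let $\tau$ attain
$|G|_{\{s\}\cup S}$. Taking $v(x):=\tau(x,\cdot)$ in that Euclidean space and
$h(x):=q_S\|(G-\tau)(x,\cdot)\|_1$, we get
\begin{equation}
\label{eq:width}
\width(\cL_S(G))\leq|G|_{\{s\}\cup S}.
\end{equation}
Using Minkowski sums, define
\[
\cF_0:=\mathrm{conv}\bigcup_{\nu_j\in\cD_j,\ j\in T}\cL_\emptyset(\nu_TF),
\qquad
\cF_1:=\sum_{\emptyset\neq S\subseteq T}\cL_S(q_{T\setminus S}F),
\qquad\cF:=\cF_0+\cF_1.
\]
The set $\cF$ is compact and convex. By duality,
$\max_{f\in\cF}\Delta f=N_T(\Delta F)$ for every signed measure $\Delta$ on
$X_s$. By (\ref{eq:width}), $\width(\cF_1)\leq2^kK^{-4k-4}\delta$.

\emph{A sketch of $\cF$.} Put $\ell:=K^3$ and
$m_j:=\lceil n_j/K^4\rceil\leq2n_j/K^4$. A \emph{batch} consists of $m_j$ points
of $X_j$ for each $j\in T$. An index $y$ consists of $\ell$ batches. Under $p_0$
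all the points are independent, and those in $X_j$ have law $q_j$. Let
$\tilde\nu^i_j$ be the empirical distribution of the points of $X_j$ in batch
$i$, and put
\[
\cG_y:=\frac1\ell\sum_{i=1}^\ell\cL_\emptyset(\tilde\nu_T^iF)+\cF_1.
\]
Given $f\in\cF$, write $f=f_0+f_1$, where $f_1\in\cF_1$ and $f_0$ is a finite
convex combination of functions $x\mapsto\varphi(\nu_TF(x,\cdot))$.
Independently for each $i\in[\ell]$, draw a term $(\varphi^i,\nu_T^i)$ according
to its weight in this combination. Then fill batch $i$ with independent samples
from the distributions $\nu_j^i$. This defines $Y$. Set
\[
g(x):=\frac1\ell\sum_{i=1}^\ell\varphi^i\big(\tilde\nu_T^iF(x,\cdot)\big)+f_1(x),
\]
which lies in $\cG_Y$. The $\ell$ summands are independent, lie in $[-1,1]$ and
have mean $f_0(x)$. By Hoeffding's lemma, (iii) holds with $\zeta^2=K^{-3}$. By
convexity of relative entropy and (\ref{eq:D}),
\[
\KL(\mathrm{law}(Y)\|p_0)\leq\ell\sum_{j\in T}m_j\frac{16Lt}{n_j}
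\leq\frac{32kLt}{K}=:R.
\]

For (ii), consider one batch, condition on its distributions $\nu_j$, and drop
the index $i$. The signed measures $\Delta_j:=\tilde\nu_j-\nu_j$ are independent
and satisfy
\[
\E|\Delta_j(x)|\leq4Lq_j(x),\qquad
\E(\Delta_jf')^2\leq\nu_j(f'^2)/m_j\leq2LK^4q_j(f'^2)/n_j
\]
for all real $f'$. Expand
$\tilde\nu_T=\sum_{U\subseteq T}\Delta_U\otimes\nu_{T\setminus U}$ and apply
Lemma~\ref{lem:fluct} with $B=4LK^2$. This gives
\[
\E|\tilde\nu_TF|_{\{s\}}\leq
\sum_{U\subseteq T}(4LK^2)^{|U|}\,|\nu_{T\setminus U}F|_{\{s\}\cup U}.
\]
We have $\nu_{T\setminus U}\leq(2L)^kq_{T\setminus U}$ and, by (\ref{eq:D}),
$\|\nu_{T\setminus U}-q_{T\setminus U}\|_1\leq k\sqrt{8L}\,\delta$. So
Lemma~\ref{lem:tilt} gives
$|\nu_{T\setminus U}F|_{\{s\}\cup U}\lesssim K^{-2k-2}\delta$, and hence
$\E|\tilde\nu_TF|_{\{s\}}\lesssim\delta/K^2$. By (\ref{eq:width}) and
subadditivity of width, (ii) holds with some $w\lesssim\delta/K^2$.

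\emph{The model.} Apply Theorem~\ref{thm:dense} with $\Theta:=Kt/\delta$. We
have $R\lesssim t/K$, $\Theta w\lesssim t/K$ and
$\Theta^2\zeta^2/n_s\leq t/(2K)$. This proves the bound on $\E e^W$.

Suppose now that $W\leq t$. Then $c\leq2t/n_s$ and
$N_T((\pi-\mu')F)\leq\delta/K$, which gives (b). The quantity
$q_s((\bar\pi/q_s-1)^2)$ is the variance of $\pi/q_s$ under $q_s$, so (a)
follows from (\ref{eq:model}). Also (\ref{eq:model}) gives
$\|\pi-q_s\|_1\leq\sqrt{8L}\,\delta$. Lemma~\ref{lem:tilt}, applied to
$q_{T\setminus S}F$ with $U=\{s\}$, then yields
$|\pi F|_S\lesssim K^{-2k-2}\delta$. Since $|\mu'F|_S\leq|\pi F|_S+\delta/K$, we
obtain (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Keep the notation above. Define
\[
K_k:=\lceil k2^{k+1}C_0/\gamma\rceil,\qquad
K_{s-1}:=K_s^{4k+5}\quad(s=k,\ldots,1).
\]
We will show that, for $\delta\geq2K_0\epsilon$,
\begin{equation}
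\label{eq:goal}
\Pr\big[\|\sigma^M-\rho^M\|_1>(1+4\gamma)\delta\big]
\leq\exp\big(-(1-\gamma)n_*\delta^2/2\big).
\end{equation}
The event is empty if $\delta\geq2$, so assume $\delta<2$. By
(\ref{eq:seminorm}), $|\rho|_S\leq\delta/K_0\leq K_1^{-4k-4}\delta$ for all
nonempty $S$. The lower bound in (\ref{eq:seminorm}), for singletons, gives
$n_*\geq K_0^2/4\geq K_s^4$ for all $s\in[k]$.

Put $F_0:=\rho$ and reveal the walks in order. At stage $s$, if
$W_1,\ldots,W_{s-1}\leq t$, apply Lemma~\ref{lem:step} with $F=F_{s-1}$ and
$K=K_s$. Call the resulting objects $\mu_s',\pi_s,c_s,W_s$, and put
$F_s:=\mu'_sF_{s-1}$, which again takes values in subnormalised states.
Otherwise put $W_s:=0$. For $s>1$, the hypothesis of the lemma follows from part
(c) at the previous stage, because $C_0/K_{s-1}\leq K_s^{-4k-4}$.

The map $F_{s-1}$ depends only on the earlier walks, and walk $s$ is independent
of them. Conditioning successively, we get
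\[
\E\exp(W_1+\cdots+W_k)\leq\exp(kC_0t/K_k)\leq e^{\gamma t}.
\]
So $\sum_sW_s\leq t$ except with probability at most $e^{-(1-\gamma)t}$. Assume
that this inequality holds. Since each $W_s$ is nonnegative, all stages were
carried out, conclusions (a)--(c) hold at each of them, and
\begin{equation}
\label{eq:cost}
\sum_sc_s\leq\frac{t}{(1-\gamma)n_*}=\frac{\delta^2}{2(1-\gamma)}.
\end{equation}
We have the telescoping identity
\[
\pi_{[k]}\rho-F_k=\sum_{s=1}^k\pi_{\{s+1,\ldots,k\}}(\pi_s-\mu'_s)F_{s-1}.
\]
By (a), each $\pi_j$ is a linear combination of two members of $\cD_j$, namely
$\bar\pi_j$ and $q_j$, with coefficients in $[-1,1]$. So (b) gives
\begin{equation}
\label{eq:close}
\|\pi_{[k]}\rho-F_k\|_1\leq k2^k\delta/K_k\leq\gamma\delta/2.
\end{equation}

Discarding mass can only decrease the sample average in the operator order, so
$F_k=\mu'_{[k]}\rho\leq\sigma^M$. Let $\Pi$ project onto the positive eigenspace
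of $\rho^M-\sigma^M$. Both states have trace one, and
$0\leq\Tr[\Pi\rho_x]\leq1$. By (\ref{eq:close}), Lemma~\ref{lem:pinsker} and
(\ref{eq:cost}),
\begin{align*}
\|\sigma^M-\rho^M\|_1
&=2\Tr[\Pi(\rho^M-\sigma^M)]\leq2\Tr[\Pi(\rho^M-F_k)]\\
&\leq2\sum_x\big(q_{[k]}(x)-\pi_{[k]}(x)\big)_++\gamma\delta
\leq\Big(\frac{1+\gamma}{\sqrt{1-\gamma}}+\gamma\Big)\delta
\leq(1+4\gamma)\delta.
\end{align*}
This proves (\ref{eq:goal}).

Finally, $(1-\gamma)/(1+4\gamma)^2\geq1-9\gamma$. Rescale $\delta$ in
(\ref{eq:goal}) and replace $\gamma$ by $\gamma/9$ throughout. This gives the
asserted tail bound for $\delta\geq3K_0\epsilon$. For fixed $k$ the number
$K_0$ is polynomially bounded in $1/\gamma$, so $3K_0\leq(2/\gamma)^{d_k}$ for a
suitable $d_k$.
\end{proof}

The factor $1-\gamma$ can be removed if a power of $\epsilon$ is acceptable in
the threshold.
\begin{corollary}
\label{cor:exact}
In the setting of Definition~\ref{def:setting}, for every $\delta>0$,
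\[
\Pr\big[\|\sigma^M-\rho^M\|_1>4\epsilon^{1/(d_k+1)}+\delta\big]
\leq\exp(-\kappa\Amin\delta^2/2).
\]
\end{corollary}
\begin{proof}
Put $\gamma:=2\epsilon^{1/(d_k+1)}$ and $\delta':=\delta+2\gamma$. We may assume
$\delta'<2$, so that $\gamma<1$. Then
$\delta'\geq\gamma/2=(2/\gamma)^{d_k}\epsilon$ and
$\sqrt{1-\gamma}\,\delta'\geq\delta'-2\gamma=\delta$. Apply
Theorem~\ref{thm:main} at level $\delta'$.
\end{proof}

The next result shows that Theorem~\ref{thm:main} is sharp in the class of all
$\lambda$-walks.
\begin{proposition}
\label{prop:sharp}
Fix $k\geq1$, $0\leq\lambda<1$ and $\eta,C>0$. Each of the following occurs for
some instance of Definition~\ref{def:setting} with equal sample sizes.
\begin{enumerate}
\item[(a)] $\Pr[\|\sigma^M-\rho^M\|_1>\delta]>\exp(-(1+\eta)n_*\delta^2/2)$ for
some $\delta\geq C\epsilon$.
\item[(b)] $\Pr[\|\sigma^M-\rho^M\|_1>\delta]>\exp(-\eta n_*\delta^2)$ for
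$\delta=\epsilon/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let every party run the chain $\hat P$ with the uniform distribution on $[m]$.
Put $\rho_x:=\ketbra{x_1}$ and $\omega:=I/m$. All divergences in (\ref{eq:cond})
are at most $\log m$. So (\ref{eq:cond}) holds with $\epsilon=\sqrt{m/n_*}$ once
$n_*>m$. Covariances at distance $i$ along $\hat P$ are exactly $\lambda^i$
times those at distance zero. By the central limit theorem for finite Markov
chains, as $n_*\to\infty$ the variable $\sqrt{n_*}\,\|\sigma^M-\rho^M\|_1$
converges in distribution to
\[
Z_m:=m^{-1/2}\sum_{i=1}^m|g_i-\bar g|,
\]
where the $g_i$ are independent standard Gaussians and $\bar g$ is their
average.

For (a), take $m=2$ and $\delta=u/\sqrt{n_*}$ with $u$ a large constant. Here
$Z_2$ is the absolute value of a standard Gaussian, so
$\Pr[Z_2>u]=\exp(-(1+o(1))u^2/2)$ as $u\to\infty$. For (b), take $m$ large.
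Then $Z_m/\sqrt m$ tends to $\sqrt{2/\pi}>1/2$ in probability, whereas
$n_*\delta^2=m/4$.
\end{proof}

\paragraph{Change of measure.}
Theorem~1 of \cite{Sen25} is also stated for a control state
$\sum_xp(x)\ketbra{x}\otimes\rho_x$ with an arbitrary joint distribution $p$ and
subnormalised $\rho_x$. There $\sigma^M=\mu_{[k]}F$, where
$F(x):=p(x)\rho_x/q_{[k]}(x)$. Put $B:=\max_x\Tr F(x)>0$. If this control state
satisfies (\ref{eq:cond}), our result gives
\[
\Pr\big[\|\sigma^M-\rho^M\|_1>\delta\big]
\leq\exp\left(-(1-\gamma)\frac{n_*\delta^2}{2B^2}\right)
\qquad\mbox{for }\delta\geq(2/\gamma)^{d_k}
\Big(2\epsilon+\frac{B}{\sqrt{n_*}}\Big).
\]
Indeed, put $\epsilon':=2\epsilon/B+n_*^{-1/2}$. If $\epsilon'\geq1$, the event
is empty. Otherwise consider the normalised states
$\rho'_x:=(F(x)/B)\oplus(1-\Tr F(x)/B)$ and the weight
$(\omega/2)\oplus(1/2)$. The proof of (\ref{eq:seminorm}) gives
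$|F|_S\leq2\epsilon$, and hence
$|\rho'|_S\leq\sqrt2(2\epsilon/B+n_S^{-1/2})\leq2\epsilon'$. So the proof of
Theorem~\ref{thm:main} applies to $\rho'$ at level $\delta/B$.

Some dependence on the likelihood ratio is necessary here, although it is absent
from the statement in \cite{Sen25}. Take $k=1$, $\dim M=1$, $\rho_x=1$, $q$
uniform on $[m]$ with $m\geq2$, and $p$ a point mass. Then $101m$ independent
samples satisfy the covering condition with $\epsilon=1/10$. They all miss the
support of $p$ with probability at least $4^{-101}$, however large $m$ is, and
the error is then $1$. For this reason we have compared the bounds at
$p=q_{[k]}$ with normalised states, where (\ref{eq:sen1}) is valid.

\section{Conclusion}
Under the fully smooth covering conditions, and above a constant multiple of
$\epsilon$, the trace norm error of multipartite soft covering has almost the
same Chernoff exponent as a scalar average along the shortest of the walks. By a
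union bound, one choice of walks therefore covers $e^{\Omega(n_*\delta^2)}$
ensembles at once, provided that each satisfies (\ref{eq:cond}). This is the
form of covering needed against many non-interacting eavesdroppers.

Our proof gives a constant that grows very quickly with $k$, and we have not
tried to optimise it. It remains open whether the exact exponent of
Corollary~\ref{cor:exact} holds with a threshold linear in $\epsilon$. We have
also used one bound $\lambda$ for all the walks. It would be interesting to find
the sharp exponent when their spectral gaps differ.

\end{document}
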